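\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The advantage of discontinuous weight selection in deep neural networks: a short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yarotsky showed that ReLU networks of width 5 and depth $N$ approximate Lipschitz functions on a segment with uniform error $O(1/(N\ln N))$. We give a short proof, valid already for width 4, in which the approximation is obtained, up to a linear term, from one fixed increasing function by increasing changes of its argument and its value.

\medskip
\noindent
{\bf Keywords: } Deep narrow networks; ReLU activation; Monotone interpolation
\end{abstract}

\section{Introduction}
The accuracy of an approximation method with a given number of parameters is limited if the parameters must depend continuously on the function being approximated. Let $B$ be the unit ball of $W^{1,\infty}([0,1])$, that is, the set of 1-Lipschitz functions $f:[0,1]\to[-1,1]$. For this class the limit is given by a special case of Theorem 4.2 of DeVore, Howard and Micchelli \cite{dhm}.

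\begin{theor}\label{th:1}
There is an absolute constant $c>0$ such that, for every $\nu\ge1$, every map $\eta:\mathbb R^\nu\to L^\infty([0,1])$ and every continuous map $\psi:B\to\mathbb R^\nu$, we have $\sup_{f\in B}\|f-\eta(\psi(f))\|_\infty\ge c/\nu$.
\end{theor}

Yarotsky \cite{y17} proved that deep networks of fixed width do better once $\psi$ is allowed to be discontinuous. A network of \emph{width} $M$ and \emph{depth} $N$ has a scalar input, $N$ hidden layers of $M$ units each, and a scalar output. Each hidden unit applies the ReLU function $\sigma(s)=\max(0,s)$ to an affine function of the outputs of the preceding layer, and the network output is an affine function of the outputs of the last hidden layer. The coefficients of these affine functions are the \emph{weights}; for fixed $M$ there are $O(N)$ of them. Writing $\eta_{M,N}$ for the map that sends the weights to the function computed on $[0,1]$, put
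$$d_{\rm all}(M,N)=\inf_{\psi}\sup_{f\in B}\|f-\eta_{M,N}(\psi(f))\|_\infty,$$
where $\psi$ ranges over all maps from $B$ to the space of weights. Define $d_{\rm cont}(M,N)$ in the same way, with $\psi$ continuous. We give a new proof of the main theorem of \cite{y17}, which is the following bound for width 5.

\begin{theor}\label{th:2}
There is an absolute constant $c$ such that, for all $N\ge2$,
$$d_{\rm all}(5,N)\le d_{\rm all}(4,N)\le\frac{c}{N\ln N}.$$
\end{theor}

Dividing by the lower bound of Theorem \ref{th:1} recovers the separation found in \cite{y17}.

\begin{corol}
$d_{\rm all}(5,N)/d_{\rm cont}(5,N)=O(1/\ln N)$, and the same holds for width 4.
\end{corol}

The proof in \cite{y17}, which develops a construction from \cite{y16}, subtracts a coarse interpolant from $f$ and approximates the remainder on each coarse interval by a pattern from a short list. Most of its work goes into making each pattern appear on its own intervals and vanish on the others. This takes homogeneous two-variable versions of the patterns, a splitting of the intervals modulo 3, an $f$-dependent architecture, and an embedding of that architecture in the fixed one. Daubechies \emph{et al.} \cite[Section 7.2]{ddfhp} treat H\"older classes by the same decomposition into an interpolant and repeated patterns. Combining the decomposition with bit extraction gives the optimal rate $O(N^{-2})$ in wider networks: width 12 in \cite{y18} and width 11 in \cite[Theorem 8.11]{dhp}.

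Our proof has no coarse interpolant, no localization of patterns and no bit extraction. We make both the target and its approximation \emph{increasing}. It is then enough to match them on a grid, and what the network does while passing from one pattern to the next never has to be examined.

From \cite{y16,y17} we keep the idea of reusing $3^m$ patterns of logarithmic length $m$, which Yarotsky traces to Shannon \cite{shannon}, and from \cite{y17} the use of rows of units to carry values and accumulate sums. Storing a list of shapes in one increasing function is an idea of Maiorov and Pinkus \cite{mp}. Cai \cite{cai} composes a fixed non-monotone function with monotone maps on both sides to prove a density theorem, without rates. Bounding the error of a monotone interpolant by its values on a grid is standard; see, e.g., \cite{mr}. The proof below is self-contained and uses no result from these papers.

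\section{Proof of Theorem \ref{th:2}}

The first inequality follows by adding an idle unit to every layer. We prove the second in three steps. Step 1 defines an increasing function $G$ that does not depend on $f$. Step 2 approximates $f$, up to a scale factor and a linear term, by a composition $q\circ G\circ p$. Step 3 computes this composition by a network. All piecewise linear functions below are continuous. We fix integers $T\ge1$ and $m\ge2$, whose values are specified at the end.

\paragraph{Step 1: An increasing function containing all patterns.}
Write down all words of length $m$ in the alphabet $\{-1,0,1\}$, one after another. This gives a sequence $e_1,\ldots,e_K$ of length $K=m3^m$. Let $g:[0,K]\to\mathbb R$ be the piecewise linear function with $g(0)=0$ and slope $e_j$ on $[j-1,j]$. For $s\in[0,2KT]$ put
$$w(s)=\operatorname{dist}(s,2K\mathbb Z),\qquad G(s)=2s+g(w(s)).$$
The sawtooth $w$ has $2T$ linear pieces, and $g$ has at most $K$. Since $g\circ w$ is 1-Lipschitz, $G$ is strictly increasing. On each of the disjoint intervals
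$$J_t=[2Kt,\,2Kt+K],\qquad t=0,\ldots,T-1,$$
we have $w(s)=s-2Kt$, so the increments of $G$ between consecutive integers of $J_t$ are $2+e_1,\ldots,2+e_K$. Hence \emph{every word of length at most $m$ in the alphabet $\{1,2,3\}$ occurs as a run of consecutive increments of $G$ in every $J_t$.}

\paragraph{Step 2: Monotone approximation.}
The idea is to make the graph of $f$ increasing, cut it into $T$ parts, and find a copy of the $t$-th part in the graph of $G$ over $J_t$. The stretches of $G$ between these copies are then compressed, horizontally by a map $p$ and vertically by a map $q$.

Given $f\in B$, let $n=Tm-1$ and
$$F(x)=n\big(f(x)+2x\big),\qquad x_i=\frac in,\qquad y_i=\lfloor F(x_i)\rfloor,\qquad i=0,\ldots,n.$$
The function $F$ is increasing and $1\le F(x_{i+1})-F(x_i)\le3$, so $y_{i+1}-y_i\in\{1,2,3\}$.

Divide the indices $0,\ldots,n$ into $T$ blocks $\{tm,\ldots,tm+m-1\}$, $t=0,\ldots,T-1$. By Step~1, for each $t$ there are consecutive integers $s_{tm}<\cdots<s_{tm+m-1}$ in $J_t$ such that
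\begin{equation}\label{eq:match}
G(s_{i+1})-G(s_i)=y_{i+1}-y_i\quad\text{whenever $i$ and $i+1$ lie in the same block.}
\end{equation}
The four sequences $(x_i)$, $(s_i)$, $(G(s_i))$ and $(y_i)$, $0\le i\le n$, are strictly increasing. Therefore linear interpolation of the values
$$p(x_i)=s_i,\qquad q(G(s_i))=y_i$$
defines increasing functions $p$ on $[0,1]$ and $q$ on $[G(s_0),G(s_n)]$. Within a block, $p$ has constant slope $n$, and $q$ has constant slope 1 by \eqref{eq:match}. So $p$ and $q$ have fewer than $2T$ linear pieces each: one for every block and one for every gap between blocks.

The function $\widetilde F=q\circ G\circ p$ is increasing and satisfies $\widetilde F(x_i)=y_i$ for all $i$. Thus on $[x_i,x_{i+1}]$ both $F$ and $\widetilde F$ take their values in $[y_i,\,y_{i+1}+1]$, an interval of length at most 4. Setting $\widetilde f(x)=\frac1n\widetilde F(x)-2x$, we get
\begin{equation}\label{eq:err}
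\|f-\widetilde f\|_\infty=\frac1n\|F-\widetilde F\|_\infty\le\frac{4}{Tm-1}.
\end{equation}

\paragraph{Step 3: Implementation by a network of width 4.}
Say that a pair $(u,v)$ of continuous functions on $[0,1]$ is \emph{available at depth $L$} if, in some network of width 4, each of $x$, $u(x)$ and $v(x)$ is an affine function of the outputs of layer $L$ for $x\in[0,1]$. We count the input as layer 0, so the pair $(x,0)$ is available at depth 0.

\begin{lemma}\label{lem:1}
Let $(u,v)$ be available at depth $L$, let $\lambda\in\mathbb R$, and let $\varphi$ be piecewise linear with at most $r$ pieces on a segment containing the range of $u$. Then $(\varphi\circ u+\lambda v,\;u)$ is available at depth $L+r$.
\end{lemma}
\begin{proof}
Given $a,b\in\mathbb R$, take as layer $L+1$ the four units
$$\sigma(x+C),\qquad\sigma(u+C),\qquad\sigma(v+C),\qquad\sigma(u-b).$$
If the constant $C$ is large enough, the first three equal $x+C$, $u+C$ and $v+C$ on $[0,1]$. Hence $(u,\,v+a\sigma(u-b))$ is available at depth $L+1$.

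Now write $\varphi(s)=a_0+\sum_{j=1}^r a_j\sigma(s-b_j)$, taking for the $b_j$ the left endpoints of the pieces and adding zero terms if there are fewer than $r$ pieces. Start from the pair $(u,\,\lambda v+a_0)$, which is available at depth $L$, and add these $r$ terms to its second member, one per layer. Finally, exchange the two members of the pair.
\end{proof}

Suppose that $N\ge 6T+K$. Apply Lemma \ref{lem:1} four times, with $\varphi=p,\,w,\,g,\,q$, with $\lambda=0,\,0,\,2,\,0$, and with $r=2T,\ 2T,\ K,\ N-4T-K$, respectively:
$$(x,\,0)\ \longrightarrow\ (p,\,x)\ \longrightarrow\ (w\circ p,\;p)\ \longrightarrow\ (G\circ p,\;w\circ p)\ \longrightarrow\ (\widetilde F,\;G\circ p).$$
The last pair is available at depth $N$, so the output unit of a network of width 4 and depth $N$ can return $\widetilde f(x)=\frac1n\widetilde F(x)-2x$.

Take $T=\lfloor N/7\rfloor$ and $m=\lfloor\frac12\log_3N\rfloor$. For all $N$ above an absolute constant $N_0$ we have $T\ge1$, $m\ge2$ and $K\le\frac12\sqrt N\log_3N\le N/7$. Then $N\ge6T+K$, and \eqref{eq:err} gives
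$$d_{\rm all}(4,N)\le\frac{4}{Tm-1}\le\frac{c}{N\ln N}.$$
For $2\le N\le N_0$ the zero network has error at most 1 on $B$, so the bound holds for these $N$ too after increasing $c$. \qed

\end{document}
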